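\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\quad}
\begin{document}

\begin{center}
{\LARGE An Asymptotically Sharp Approximate Edge Theorem for Polytopic Polynomial Matrices with Fixed Leading Coefficient}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent Abstract: Robust stability of an $n\times n$ polytopic polynomial matrix of constant determinantal degree is decided by faces of dimension $n$. For families with a fixed nonsingular leading coefficient, we determine to first order how far this dimension can be lowered when a small error is allowed. To bound the largest root modulus within a factor $e^{\eps}$, faces of dimension $(1-2\eps+O(\eps^{3/2}))n$ are necessary and sufficient, for small fixed $\eps$ and large $n$. The lower bound is given by a real interval matrix of degree four. The same law holds for every bounded Jordan stability region, with the error measured by its Green function.

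\section{Introduction}

Kharitonov's theorem \cite{Khar} decides Hurwitz stability of an interval polynomial from four vertices. The edge theorem of Bartlett, Hollot and Huang \cite{Bart} decides $D$-stability of a polytope of polynomials from its edges. Both need the coefficients to depend affinely on the parameters. With multilinear dependence, Ackermann \cite{Ack} found families whose only unstable member is an interior point. Further counterexamples were given by Holohan and Safonov \cite{HS}.

For polytopes of matrices, edges are not enough \cite{BFS}. Cobb and DeMarco \cite{CD} showed that Hurwitz stability of a general polytope of real $n\times n$ matrices, $n\ge3$, requires faces of dimension $2n-4$. For a polynomial matrix with independent entries and constant determinantal degree, dimension $n$ suffices. This was proved by Kokame and Mori \cite{KM} for interval entries, and by Wang, Wang and Yu \cite{WWY} for polytopic entries and simply connected regions. The $2n$-dimensional closed-loop test of Kamal and Dahleh \cite{KD} was later reduced to dimension $n$ as well \cite{WWY2}. All these results concern exact tests. They do not say how far a root can lie outside the stability region when only faces of smaller dimension have been checked.

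This paper studies that question for the test of \cite{WWY}, assuming a fixed nonsingular leading coefficient and a bounded Jordan region. In the Schur case the answer is as follows. Suppose the faces of dimension $k=(1-\delta)n$ are stable. Then the largest root modulus of the family can reach, but cannot exceed,
\[
1+\bigl(\tfrac12+o(1)\bigr)\delta\qquad(n\to\infty,\ \mbox{then }\delta\to0).
\]
The upper bound (Theorem 1) is independent of the degrees, the number of vertices and the region. The lower bound (Theorem 2) is an explicit family. Together they show that an error $\eps$ saves about $2\eps n$ dimensions and no more (Theorem 3). We know of no earlier estimate of this trade-off for $k$ close to $n$.

The upper bound starts from a Bernstein-type inequality for the sensitivities of an extremal root. Its proof counts degrees in a power series, as is done in Barvinok's interpolation method \cite{Barv}. The constant $1/2$ comes from a Ramsey argument, which leads to matrices whose principal minors depend only on their size. Such matrices were classified by Huang and Oeding \cite{HO}. The recurrence (7) below is a limiting form of their Hankel relations, and we derive it directly.

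\section{Preliminaries}

\head{Definition 1} Let $K_{ij}$, $i,j=1,\dots,n$, be finite sets of real or complex polynomials. They generate the \emph{polytopic polynomial matrix}
\[
\A=\{(p_{ij})_{n\times n}:\ p_{ij}\in\operatorname{conv}K_{ij}\}.
\]
It is an \emph{interval polynomial matrix} if each $K_{ij}$ is the vertex set of a box in coefficient space. We say that $\A$ has \emph{fixed leading coefficient} if there are $d_1,\dots,d_n$ such that column $j$ has degree at most $d_j$, and the coefficients of $s^{d_j}$ in column $j$, $j=1,\dots,n$, form the same nonsingular matrix $L$ for all members. The \emph{roots} of a member $A$ are the zeros of $\det A(s)$. A set of matrices is \emph{$D$-stable} if all their roots lie in $D$, and \emph{Schur stable} if this holds for the open unit disc.

\head{Definition 2} Choose $k$ positions in distinct rows and columns. Let the entry in each of them run over a segment, possibly degenerate, with endpoints in $K_{ij}$. Fix every other entry at an element of $K_{ij}$. The resulting set $\{A(s,t):t\in[-1,1]^k\}$ is a \emph{$k$-face}, and $\E_k$ is the union of all $k$-faces. A coordinate $t_i$ is \emph{pinned} if $t_i=\pm1$.

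\medskip
We have $\E_0\subset\dots\subset\E_n$, and $\E_n$ is the testing set of \cite{WWY}. A point of a $k$-face with $j$ pinned coordinates belongs to $\E_{k-j}$.

\head{Definition 3} Throughout, $D$ is a bounded Jordan domain. Let $\phi$ map the exterior of $D$ conformally onto $\{|z|>1\}$, with $\phi(\infty)=\infty$. The \emph{Green function} is $g=\log|\phi|$ outside $\overline D$, and $g=0$ on $\overline D$. For $\A$ with fixed leading coefficient, let $\gamma$ and $\gamma_k$ be the maxima of $g$ over the roots of the members of $\A$ and of $\E_k$, respectively. An empty maximum is $0$.

\medskip
For the unit disc, $g(s)=\max(0,\log|s|)$. In this notation the theorem of \cite{WWY} reads as follows. We include a short proof that also covers complex coefficients.

\head{Lemma 1} If $\A$ has fixed leading coefficient, then $\gamma=\gamma_n$.

\medskip
Proof: Assume $\gamma>0$. Among the members having a root $s_0$ with $g(s_0)=\gamma$, choose one in a face of $\prod\operatorname{conv}K_{ij}$ of least dimension. Suppose some row or column has two degrees of freedom in that face. Varying only these, $\det A(s_0)$ is a real-affine map from a plane to $\C$. If it is not bijective, it vanishes on a line, which leads to a smaller face. If it is bijective, every $s$ near $s_0$ is a root of a nearby member, and some such $s$ has $g(s)>\gamma$. Both are impossible, so the chosen member lies in $\E_n$. \hfill$\square$

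\head{Definition 4} For $\eps>0$, let $k_D(n,\eps)$ be the least $k$ such that, for every $n\times n$ polytopic polynomial matrix with fixed leading coefficient, $D$-stability of $\E_k$ implies $\gamma\le\eps$.

\medskip
Besides the theorems of Hurwitz, Schwarz--Pick and Ramsey, we use two standard facts. Convergence of holomorphic functions always means locally uniform convergence.
\begin{itemize}
\item[(F1)] Holomorphic functions on a domain that have uniformly bounded imaginary parts, and are bounded at one point, form a relatively compact family.
\item[(F2)] Suppose a $C^1$ map from a planar domain to $\C$ has a \emph{nondegenerate} zero, that is, one with nonsingular Jacobian. Then every continuous map that is uniformly close enough to it near that point also has a zero there. This follows from the winding number on a small circle.
\end{itemize}

\section{Main Results}

\subsection{Polytopic Polynomial Matrices}

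\head{Theorem 1} Let $D$ be a bounded Jordan domain, let $\A$ be an $n\times n$ polytopic polynomial matrix with fixed leading coefficient, and let $1\le k\le n$.
\begin{itemize}
\item[(a)] If $k\ge2$, then $\sinh(\gamma_k-\gamma_{k-1})\le\sqrt2/k$. Consequently, for every $k\ge1$,
\[
\gamma-\gamma_k\le\sqrt2\,\log(n/k).
\]
\item[(b)] For every $\alpha>1/2$ there is a constant $C_\alpha$, depending only on $\alpha$, such that
\[
\gamma-\gamma_k\le\alpha\log(n/k)+C_\alpha/k .
\]
\end{itemize}

We begin by normalizing an extremal face. Let $k\ge2$, suppose $\gamma_k>\gamma_{k-1}$, and put $\eta_j=\gamma_k-\gamma_{k-j}$. Choose a $k$-face $A(s,t)$, a point $t^*$ and a root $s_0$ of $A(s,t^*)$ with $g(s_0)=\gamma_k$. No coordinate of $t^*$ is pinned. Fix $s_*\in D$, use $w=\phi(s_0)/\phi(s)$ as the variable outside $\overline D$, and set
\[
f(w,t)=\det\Bigl(L^{-1}A(s,t)\diag\bigl((s-s_*)^{-d_j}\bigr)\Bigr).
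\]
The matrix in this formula is holomorphic for $|w|<e^{\gamma_k}$ and equals $I$ at $w=0$ for every $t$. Each $t_i$ enters affinely, in its own column. We have $f(1,t^*)=0$, and for $0\le j\le k$,
\begin{equation}
f(w,t)\ne0\quad\mbox{if } |w|<e^{\eta_j}\mbox{ and } t\in[-1,1]^k\mbox{ has at least $j$ pinned coordinates}.
\end{equation}
Write $f_w$ and $f_i$ for the derivatives of $f$ with respect to $w$ and $t_i$ at $(1,t^*)$. Let $f_i^\pm(w)$ be the value of $f$ at $t^*$ with the $i$th coordinate replaced by $\pm1$. Then
\begin{equation}
f_i^\pm(1)=(\pm1-t_i^*)f_i .
\end{equation}
Since $\eta_1>0$, (1) shows that $f_i\neq0$.

\head{Lemma 2} $\displaystyle\sum_{i=1}^k\sqrt{1-t_i^{*2}}\;|f_i|\le|f_w|$.

\medskip
Proof: Each $t_i$ occurs in the matrix multiplied by a function vanishing at $w=0$. So the coefficient of $w^l$ in $f$ is a polynomial in $t$ of total degree at most $l$. As $f(0,t)=1$, the same is true of the coefficients of
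\[
1/f(w,t)=\sum_{l\ge0}q_l(t)w^l .
\]
By (1) with $j=0$ and Cauchy's estimate, for each $r<1$ we have $|q_l|\le C_rr^{-l}$ on $[-1,1]^k$.

Write $t_i^*=\cos\theta_i$ with $0<\theta_i<\pi$. Choose $\kappa_i\in\{-1,0,1\}$ and put $t_i(\theta)=\cos(\theta_i+\kappa_i\theta)$. Then $q_l(t(\theta))$ is a trigonometric polynomial of degree at most $l$, so the maximum principle gives
\[
|q_l(t(\theta))|\le C_rr^{-l}e^{l|\im\theta|},\qquad\theta\in\C .
\]
The series for $1/f$ therefore converges at $t(\theta)$ when $|w|e^{|\im\theta|}<1$. Hence $\Psi(u,\theta)=f(e^u,t(\theta))$ has no zero in the open convex cone $\re u+|\im\theta|<0$.

As $\lambda\downarrow0$, the functions $\Psi(\lambda u,\lambda\theta)/\lambda$ converge to the linear form
\[
f_wu-\theta\sum_i\kappa_if_i\sin\theta_i .
\]
By Hurwitz's theorem, this form is either identically zero or has no zero in the cone. If exactly one $\kappa_i$ is nonzero, it is not identically zero, and evaluation at $(-1,0)$ gives $f_w\ne0$.

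Thus, for every choice of $\kappa$, the number $B=\sum_i\kappa_if_i\sin\theta_i/f_w$ satisfies $\re(B\theta)+|\im\theta|\ge0$ for all $\theta\in\C$. This means that $B$ is purely imaginary and $|B|\le1$. In particular every $f_i/f_w$ is purely imaginary. Choosing the signs $\kappa_i$ to align these numbers proves the lemma. \hfill$\square$

\head{Lemma 3} On $|w|<e^{\eta_1}$ let $h_i=\log(f_i^+/f_i^-)$, with $h_i(0)=0$. Then
\[
|\im h_i|<2\pi,\qquad \im h_i(1)=\pm\pi,\qquad \sum_{i=1}^k\frac{2}{|h_i'(1)|}\le1 .
\]

Proof: Fix $j\ne i$. Consider the square in which $t_i,t_j$ vary and the other coordinates agree with $t^*$. By (1), continuation from $w=0$ defines a continuous $\log f$ on the product of the disc $|w|<e^{\eta_1}$ and the perimeter of the square. For fixed $w$, each side is mapped affinely to a segment avoiding $0$, so $\arg f$ has variation less than $\pi$ along it. The total variation around the perimeter is less than $4\pi$, and so any two values differ by less than $2\pi$. This proves the first claim. The second follows because $f_i^+(1)/f_i^-(1)<0$ by (2).

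Next, differentiate $f(w,t^*)=\frac{1+t_i^*}{2}f_i^+(w)+\frac{1-t_i^*}{2}f_i^-(w)$ and use (2). This gives
\[
f_w=\tfrac12(1-t_i^{*2})\,f_i\,h_i'(1).
\]
Hence $2/|h_i'(1)|=(1-t_i^{*2})|f_i|/|f_w|$, and Lemma 2 gives the third claim. \hfill$\square$

\medskip
Proof of Theorem 1(a): We may assume $\eta_1>0$. The function $e^{h_i/4}$ maps the disc $|w|<e^{\eta_1}$ into the right half-plane, and its argument at $w=1$ is $\pm\pi/4$. The Schwarz--Pick lemma gives
\[
\tfrac14|h_i'(1)|\le\frac{\cos(\pi/4)}{\sinh\eta_1}.
\]
By Lemma 3, $k\sinh\eta_1\le\sqrt2$. Now use Lemma 1 and $\sum_{l=k+1}^n1/l\le\log(n/k)$. \hfill$\square$

\medskip
This argument bounds each $h_i'$ using only two parameters. Part (b) needs a better bound, which holds when there are many parameters. Below, $e_i$ is the $i$th unit vector and $1_S=\sum_{i\in S}e_i$.

\head{Lemma 4} Let $\alpha>1/2$ and $\Pi_j=\{\zeta:\re\zeta<j\alpha\}$. There is an integer $m\ge2$, depending only on $\alpha$, with the following property. Let $F(\zeta,t)$ be holomorphic in $\zeta\in\Pi_m$ and affine in each of $t_1,\dots,t_m$. Suppose that
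\begin{itemize}
\item[(i)] for $0\le j\le m$, $F(\zeta,t)\neq0$ whenever $\zeta\in\Pi_j$ and $t\in[-1,1]^m$ has at least $j$ pinned coordinates;
\item[(ii)] $F(0,0)=0$, and each $F(\zeta,e_i)/F(\zeta,-e_i)$ has a holomorphic logarithm $H_i$ on $\Pi_1$ with $|\im H_i|<2\pi$;
\item[(iii)] whenever $F(\zeta,0)\ne0$, there is a matrix $G$ with $F(\zeta,t)=F(\zeta,0)\det(I+G\diag t)$ for all $t$.
\end{itemize}
Then $|H_i'(0)|<2-2/m$ for some $i$.

\medskip
Proof: Suppose that for every $m\ge2$ there is such an $F$ with $|H_i'(0)|\ge2-2/m$ for all $i$. We omit $m$ from the notation and pass to subsequences freely. Put $\Pi=\Pi_1$. On $\Pi$, divide $F$ by the zero-free function $F(\zeta,e_1)$, and write
\[
F=\sum_SF_S(\zeta)\prod_{i\in S}t_i .
\]
Since $F(0,0)=0$, we have $H_i(0)=\pm\pi\ii$. By (F1), the $H_i$ form a relatively compact family, and all their limits are nonconstant.

Let $t,t'\in[-1,1]^m$ differ in one coordinate, and let $j$ of their other coordinates be pinned. By (i), $F$ does not vanish on the segment between them. Therefore
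\begin{equation}
F(\zeta,t)/F(\zeta,t')\ \mbox{ has a logarithm on $\Pi_j$ with imaginary part in }(-\pi,\pi).
\end{equation}

\emph{Step 1. For each $j$, the functions $F_S$ with $|S|=j$ are locally bounded on $\Pi$, uniformly in $m$ and $S$.}

We have
\begin{equation}
2F_\emptyset=F(\zeta,e_i)\,(1+e^{-H_i}).
\end{equation}
With $i=1$, this shows that $F_\emptyset$ is locally bounded and has only nonconstant limits. For any sequence of indices $i$, pass to a subsequence along which $1+e^{-H_i}$ converges. Then (4) bounds $F(\zeta,e_i)$ on circles avoiding the zeros of the limit, and the maximum principle bounds it inside them. This settles $j=0,1$.

Moreover, suppose $F_\emptyset\to u$ and $F_{\{i\}}\to v$. By (4) and Hurwitz's theorem,
\begin{equation}
u(0)=0,\quad u\not\equiv0,\quad u\pm v\mbox{ are zero-free},\quad \frac{u+v}{u-v}\mbox{ is nonconstant}.
\end{equation}

Let $j\ge2$ and assume the claim for smaller sizes. Suppose that along some sequence, with $|S|=j$, the maximum of $|F_S|$ on a fixed compact set tends to infinity. Choose $i\in S$ and limits $u,v$ as in (5). Passing from $e_i$ to $1_S$ one coordinate at a time, we see from (3) that $F(\zeta,1_S)/F(\zeta,e_i)$ has a logarithm with uniformly bounded imaginary part. Put $M=|F(0,1_S)|$. By (F1), we may assume that $F(\zeta,1_S)/M$ converges to a zero-free function $K$. Since $F(\zeta,1_S)-F_S$ is locally bounded, it follows that $M\to\infty$ and $F_S/M\to K$.

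Set $t_i=\tau\in[-1,1]$. Give the other coordinates in $S$ the values $M^{-1/(j-1)}(x,1,\dots,1)$ with $x\in\R$, and set the rest to zero. Then, locally uniformly in $(\zeta,\tau,x)$,
\begin{equation}
F\longrightarrow u+\tau v+\tau xK .
\end{equation}

Suppose $K(0)/v(0)$ is not real. Choose $\zeta$ close to $0$, with $\re\zeta<0$, at which neither $K/v$ nor $u/K$ is real. The equation $u+\tau v+x'K=0$ then has a unique real solution $(\tau,x')$, and $0<|\tau|<1$. So the limit (6) has a nondegenerate zero in $(\tau,x)$. By (F2), this contradicts (i) with no pinned coordinate.

Suppose $K(0)/v(0)$ is real. Both functions $(u\pm v)/K$ are real at $0$, and by (5) one of them is nonconstant. Choose $\tau=\pm1$ accordingly, and then $x\in\R$ so that (6) vanishes at $\zeta=0$. It does not vanish identically. By Hurwitz's theorem, this contradicts (i) with one pinned coordinate. Step 1 is proved.

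\medskip
\emph{Step 2. A symmetric limit.}

For each $j$, the $F_S$ with $|S|=j$ lie in a compact metrizable set of holomorphic functions. Cover it by finitely many small balls and apply Ramsey's theorem. A diagonal argument gives a subsequence, index sets $J_m$ with $|J_m|\to\infty$, and functions $c_0,c_1,\dots$ such that, for each $j$,
\[
F_S\to c_j\quad\mbox{uniformly over the $j$-element sets } S\subset J_m .
\]
From now on the coordinates outside $J_m$ are zero. By (5), $c_0(0)=0$, $c_0\not\equiv0$, and $c_0\pm c_1$ are zero-free. Also $(c_0+c_1)/(c_0-c_1)=e^H$, where $H$ is a limit of the $H_i$ and $|H'(0)|\ge2$. Near $0$ put $X=c_0/c_1$. Then
\[
X(0)=0,\qquad |X'(0)|=\tfrac12|H'(0)|\ge1 .
\]

Let $W=c_1^2-c_0c_2$ and $\Omega=\{\zeta\in\Pi:W(\zeta)\ne0\}$. Since $W(0)\ne0$, the set $\Omega$ is $\Pi$ minus a discrete set, and it contains $0$. We claim that on $\Omega$,
\begin{equation}
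c_{j+2}=\sigma c_{j+1}-\rho c_j\quad(j\ge0),\qquad
\sigma=\frac{c_1c_2-c_0c_3}{W},\quad\rho=\frac{c_2^2-c_1c_3}{W}.
\end{equation}

By continuity it suffices to treat a point with $c_0\ne0$. The principal minors of the matrix $G$ in (iii) are $F_S/F_\emptyset$. Hence, uniformly over distinct $i,j\in J_m$,
\[
G_{ii}\to d:=c_1/c_0,\qquad G_{ij}G_{ji}\to W/c_0^2\neq0 .
\]
Fix $o\in J_m$. After a diagonal similarity, $G_{oi}=1$ for the other $i\in J_m$, and so $G_{io}\to W/c_0^2$. The numbers $G_{oi}G_{ij}G_{jo}$ and $G_{oj}G_{ji}G_{io}$ have a bounded product. They also have a bounded sum, by expansion of the $3\times3$ principal minor. So both are bounded, and hence all $G_{ij}$ with $i,j\in J_m$ are bounded.

By Ramsey's theorem again, there are $p,q\in\C$ such that arbitrarily large principal submatrices of $G$ converge to matrices with $d$ on the diagonal, $p$ above it and $q$ below it. Taking determinants,
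\[
\frac{c_j}{c_0}=\frac{p(d-q)^j-q(d-p)^j}{p-q},
\]
interpreted by continuity if $p=q$. Thus $(c_j)$ satisfies a second-order recurrence. Since $W\neq0$, the equations for $j=0,1$ determine its coefficients, and (7) follows.

Define a linear functional on polynomials in $y$ by $\Lambda_\zeta(y^j)=c_j(\zeta)$. If a fixed number of coordinates in $J_m$ take values $t_1,\dots,t_l$ and the rest are zero, then
\[
F\longrightarrow\Lambda_\zeta\Bigl(\prod_i(1+t_iy)\Bigr).
\]
By (7), $\Lambda_\zeta$ is defined on the algebra $\C[y]/(y^2-\sigma y+\rho)$. There $(1+xy/N)^N\to e^{xy}$, locally uniformly in $\zeta\in\Omega$ and $x\in\R$. So the functions
\begin{equation}
\Lambda_\zeta\Bigl(e^{xy}\prod_{i=1}^l(1+t_iy)\Bigr),\qquad x\in\R,\quad t_1=\pm1,\quad |t_i|\le1,
\end{equation}
are locally uniform limits of values of $F$ with a pinned coordinate. By (i), this has two consequences.
\begin{itemize}
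\item[(A)] As a function of $\zeta\in\Omega$, (8) is zero-free or identically zero, by Hurwitz's theorem.
\item[(B)] For fixed $\zeta\in\Omega$, (8) has no nondegenerate zero as a function of $x$ and a common value $t\in(-1,1)$ of $t_2,\dots,t_l$, by (F2).
\end{itemize}

\emph{Step 3. The functions $\sigma$ and $\rho$ are real constants.}

Suppose not. Then the open set $U=\{\zeta\in\Omega:(\sigma,\rho)\notin\R^2\}$ is nonempty. Fix $\zeta\in U$ and let $a,b$ be the roots of $y^2-\sigma y+\rho$. We first show that $\re(a-b)=0$.

Otherwise $c_j=\beta_1a^j+\beta_2b^j$, with $\beta_1\beta_2\ne0$ because $W=-\beta_1\beta_2(a-b)^2$. Since $(\sigma,\rho)\ne(0,-1)$, there is a sign $\tau$ with $(1+\tau a)(1+\tau b)\ne0$. For small real $t$, the quantity $\Lambda_\zeta\bigl(e^{xy}(1+\tau y)(1+ty)^l\bigr)$ is a smooth nonvanishing factor times
\[
e^{(a-b)(x+l\psi(t))}-B,\qquad \psi(t)=\int_0^t\frac{dr}{1+\sigma r+\rho r^2},
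\]
where $B\ne0$ is independent of $x,t,l$. As $(\sigma,\rho)\notin\R^2$, $\im\psi'$ has a constant nonzero sign on some small interval $(0,t_0]$. The solutions $\xi$ of $e^{(a-b)\xi}=B$ form a two-sided progression with the nonreal step $2\pi\ii/(a-b)$. So one of them has $\im\xi$ of that same sign. For large $l$ we can solve $x+l\psi(t)=\xi$ with $x\in\R$ and $0<t<t_0$. This is a nondegenerate zero, contradicting (B).

Thus $\sigma^2-4\rho=(a-b)^2$ is real and nonpositive on $U$. Being holomorphic, it equals a constant $-4\nu^2$ on $\Omega$, with $\nu\ge0$. Then $(y-\sigma/2)^2=-\nu^2$ in the algebra, and
\[
\Lambda_\zeta\bigl(e^{xy}(1\pm y)\bigr)=e^{\sigma x/2}(c_0\pm c_1)\Bigl(\cos\nu x+P_\pm\frac{\sin\nu x}{\nu}\Bigr),
\qquad P_\pm=\frac{c_1\pm c_2}{c_0\pm c_1}-\frac\sigma2 .
\]
Here $\sin(\nu x)/\nu$ means $x$ if $\nu=0$.

By (A), a nonconstant $P_\pm$ omits every nonzero real value. By the open mapping theorem it also omits $0$. It therefore maps $\Omega$ into the upper or the lower half-plane, and extends to such a map on $\Pi$. The Schwarz--Pick lemma gives
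\begin{equation}
|P_\pm'(0)|\le|\im P_\pm(0)|/\alpha ,
\end{equation}
which is also true if $P_\pm$ is constant.

Near $0$ we have $c_2/c_1=\sigma-\rho X$, so
\begin{equation}
P_\pm=\frac{\sigma-\rho X\pm1}{1\pm X}-\frac\sigma2 .
\end{equation}
Hence $P_\pm(0)=\sigma(0)/2\pm1$ and $P_+'(0)-P_-'(0)=-2\sigma(0)X'(0)$. By (9),
\[
2|\sigma(0)|\le2|\sigma(0)X'(0)|\le|\im\sigma(0)|/\alpha .
\]
Since $\alpha>1/2$, this forces $\sigma(0)=0$. Then $P_\pm(0)=\pm1$ are real, so $P_\pm\equiv\pm1$. Now (10) gives
\[
\sigma/2-\rho X=X\pm\sigma X/2
\]
for both signs. Thus $\sigma\equiv0$ and $\rho\equiv\nu^2$, contradicting $U\neq\emptyset$.

\medskip
\emph{Step 4. We have $(\sigma,\rho)=(0,-1)$.}

Otherwise there is a sign $\tau$ for which $1+\tau y$ is invertible in the real algebra $\R[y]/(y^2-\sigma y+\rho)$. This algebra is isomorphic to $\R\times\R$, to $\C$, or to the dual numbers. In each of them the square of an invertible element is an exponential. So $(1+\tau y)^2=e^{x_0-xy}$ for some real $x_0,x$, and
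\[
\Lambda_\zeta\bigl(e^{xy}(1+\tau y)^2\bigr)=e^{x_0}c_0(\zeta).
\]
This vanishes at $0$ but not identically, contradicting (A).

\medskip
\emph{Step 5. The remaining case is impossible.}

Now $c_{j+2}=c_j$, so $\Lambda_\zeta((1\pm y)^l)=2^{l-1}(c_0\pm c_1)$. Fix $l\ge2$ and take $S\subset J_m$ with $|S|=l$. The ratio $F(\zeta,1_S)/F(\zeta,-1_S)$ converges to $e^H$ on $\Pi$. It is unaffected by our normalization of $F$, so it is defined on $\Pi_{l-1}$. Reversing the $l$ signs one at a time, we see from (3) that it has a logarithm on $\Pi_{l-1}$ with imaginary part in $(-l\pi,l\pi)$.

By (F1), $H$ extends to $\Pi_{l-1}$ and satisfies $|\im H-\im H(0)|\le2l\pi$ there. As $l$ is arbitrary, $H$ is entire and $\im H=O(1+|\zeta|)$. So $H$ is affine. Its imaginary part is bounded on a half-plane, so $H$ is constant. This contradicts $|H'(0)|\ge2$ and proves the lemma. \hfill$\square$

\medskip
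Proof of Theorem 1(b): Take $m$ from Lemma 4. We claim that for $m^2\le k\le n$,
\begin{equation}
\gamma_k-\gamma_{k-j}\le\alpha j/k\quad\mbox{for some }j\in\{1,\dots,m\}.
\end{equation}
Suppose instead that $\eta_j>\alpha j/k$ for all these $j$. Form $f$ and $h_i$ as above, and number the coordinates so that $|h_1'(1)|\ge\dots\ge|h_k'(1)|$. By Lemma 3,
\begin{equation}
|h_i'(1)|\ge2(k-m+1)\ge k(2-2/m),\qquad i\le m .
\end{equation}

For $\tau\in[-1,1]^m$ put $t_i=(\tau_i+t_i^*)/(1+\tau_it_i^*)$ for $i\le m$, and $t_i=t_i^*$ for $i>m$. Define
\[
F(\zeta,\tau)=f(e^{\zeta/k},t)\prod_{i\le m}(1+\tau_it_i^*).
\]
Absorb each factor into the column containing $t_i$. Then $F$ is the determinant of a matrix in which each $\tau_i$ enters affinely, in its own column. Factoring out the value of this matrix at $\tau=0$ gives (iii).

The substitution preserves $[-1,1]$ and fixes its endpoints, so (1) gives (i). Lemma 3 gives (ii), with $H_i(\zeta)$ equal to $h_i(e^{\zeta/k})$ plus a real constant. But (12) says that $|H_i'(0)|\ge2-2/m$ for all $i$, contradicting Lemma 4. This proves (11).

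Let $k\ge m^2$. Start in dimension $n$ and apply (11) repeatedly until the dimension is at most $k$. We stop at some $k'$ with $k-m<k'\le k$. A step from $l$ to $l-j$ costs at most $\alpha j/l\le\alpha\sum_{r=l-j+1}^{l}1/r$. By Lemma 1,
\[
\gamma-\gamma_k\le\gamma_n-\gamma_{k'}\le\alpha\sum_{r=k'+1}^n\frac1r\le\alpha\log\frac nk+\frac{2\alpha m}{k}.
\]
If $k<m^2$, part (a) bounds the total cost of the steps below dimension $m^2$ by $\sqrt2\log m^2$. This is absorbed by enlarging $C_\alpha$. \hfill$\square$

\head{Remark 1} The fixed leading coefficient cannot in general be replaced by the assumption $\deg\det A=\mathrm{const}$ of \cite{WWY}. Let $n\ge2$ and $0<c<1$. Take diagonal entries $(1+\ii t_j)s$, superdiagonal entries $s$, the $(n,1)$ entry $(-1)^n((1-c)s+1/4)$, and zeros elsewhere. With $\Theta=\prod_j(1+\ii t_j)$, the determinant is
\[
s^{n-1}\bigl((\Theta-1+c)s-1/4\bigr).
\]
Its degree is always $n$, since $|\Theta|\ge1$. A pinned coordinate gives $|\Theta|\ge\sqrt2$, so $\E_{n-1}$ is Schur stable. Yet $t=0$ gives the root $1/(4c)$, which is arbitrarily large. This example has complex coefficients. We leave open the case of real families with an uncertain leading coefficient.

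\subsection{Interval Polynomial Matrices}

We now show that the constant $1/2$ cannot be lowered, even with a single uncertain coefficient in each diagonal entry.

\head{Theorem 2} Let $0<\delta\le1/100$ and $0\le k\le(1-\delta)n$, and put
\[
\eps_0=\frac\delta2\,(1-5\sqrt\delta).
\]
\begin{itemize}
\item[(a)] There is a real $n\times n$ interval polynomial matrix of degree four, with fixed leading coefficient, such that $\E_k$ is Schur stable and the central member has the roots $\pm\ii e^{\eps_0}$. Only the coefficients of $s^3$ on the diagonal are uncertain.
\item[(b)] For every bounded Jordan domain $D$ there is an $n\times n$ polytopic polynomial matrix with fixed leading coefficient such that $\E_k$ is $D$-stable and $\gamma>\eps_0$. It can be taken real if $D$ is symmetric about the real axis.
\end{itemize}

Proof: Let $P$ be the $n\times n$ matrix with all entries $1/n$, and let $Q=I-P$. Put $\mu=\sqrt\delta/2$ and $b=1-\sqrt\delta$. For $t\in[-1,1]^n$ define
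\[
M(z,t)=zQ+R(z)P-b\diag t,\qquad R(z)=\frac12\Bigl(z+\frac1z\Bigr)\Bigl(1-\frac{\mu}{z^2}\Bigr).
\]
Since $R(\pm\ii)=0$, the matrices $M(\pm\ii,0)$ are singular. We claim that
\begin{equation}
\det M(z,t)\ne0\quad\mbox{if }|z|\ge e^{-\eps_0}\mbox{ and at least $\delta n$ coordinates of $t$ are pinned}.
\end{equation}
For such $z$, put $q=|z|^{-2}$. Then $|z|>b$, $q\le1.02$, and
\begin{equation}
q-1\le e^{2\eps_0}-1\le\delta(1-5\sqrt\delta)(1+\delta).
\end{equation}

If $z>0$, then $R(z)\ge1-\mu q>b$, so $M(z,t)$ is positive definite. If $z<0$, it is negative definite, because $R$ is odd.

Let $z$ be nonreal, and suppose $Mx=0$ with $x\ne0$. Write $x=x_0\mathbf 1+y$, where $\mathbf 1$ is the all-ones vector and $Py=0$. The $i$th equation is
\[
(z-bt_i)y_i=(bt_i-R)x_0 .
\]
Thus $x_0\ne0$, and we may take $x_0=1$. The imaginary part of $x^*Mx=0$ is $\|y\|^2\im z+n\im R=0$. With $u=|\re z|/|z|$, direct calculation gives
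\[
-2\,\frac{\im R}{\im z}=(q-1)(1+\mu q)-4\mu q^2u^2 .
\]
Therefore
\begin{equation}
(q-1)(1+\mu q)=4\mu q^2u^2+\frac2n\sum_{i=1}^n\frac{|bt_i-R|^2}{|z-bt_i|^2}.
\end{equation}
In particular $q\ge1$, that is, $|z|\le1$. Using $|\cos3\theta|\le3|\cos\theta|$, we obtain
\[
|\re R|\le\frac u2\bigl(|z|+|z|^{-1}+3\mu|z|^{-3}\bigr)\le\frac32u .
\]
For a pinned coordinate this gives $|bt_i-R|^2\ge b^2-3u$. Also $|z-bt_i|^2\le2(1+u)$, so
\[
2\,\frac{|bt_i-R|^2}{|z-bt_i|^2}\ge\max\Bigl(0,\frac{b^2-3u}{1+u}\Bigr)\ge\max(0,\,b^2-4u).
\]
The right side of (15) is thus at least
\[
4\mu u^2+\delta(b^2-4u)\ge\delta b^2-\delta^2/\mu\ge\delta(1-4\sqrt\delta).
\]
By (14), the left side is at most
\[
\delta(1-5\sqrt\delta)(1+\delta)(1+0.51\sqrt\delta)\le\delta(1-5\sqrt\delta)(1+\sqrt\delta)<\delta(1-4\sqrt\delta).
\]
This contradiction proves (13).

For (a), take
\[
A(s,t)=z^4Q+\tfrac12(z^2+1)(z^2-\mu)P-bz^3\diag t,\qquad z=e^{-\eps_0}s .
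\]
This equals $z^3M(z,t)$. Its leading coefficient $e^{-4\eps_0}(Q+P/2)$ is fixed and nonsingular. Every member of $\E_k$ has at least $n-k\ge\delta n$ pinned coordinates, and so is Schur stable by (13). The member $t=0$ has the roots $\pm\ii e^{\eps_0}$.

For (b), put
\[
N(w,t)=wM(1/w,t)=Q+\tfrac12(1+w^2)(1-\mu w^2)P-bw\diag t .
\]
By (13) and compactness, there are $r_2>r_1>e^{\eps_0}$ such that $N(w,t)$ is nonsingular whenever $|w|\le r_2$ and at least $\delta n$ coordinates are pinned.

The function $r_1/\phi$ is holomorphic outside $\overline D$, extends continuously to $\partial D$, and vanishes at $\infty$. Fix $s_*\in D$. By Mergelyan's theorem \cite{Rudin} in the variable $1/(s-s_*)$, it can be approximated uniformly on $\C\setminus D$ by a polynomial $\chi$ in $1/(s-s_*)$ without constant term. If $D$ is symmetric, take $s_*$ real and $\phi'(\infty)>0$, and replace the coefficients of $\chi$ by their real parts. Set
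\[
A(s,t)=(s-s_*)^{4\deg\chi}\,N(\chi(s),t).
\]
This is a polytopic polynomial matrix with the fixed leading coefficient $Q+P/2$. For a close enough approximation we have $|\chi|\le r_2$ on $\C\setminus D$, so $\E_k$ is $D$-stable. Finally, $r_1/\phi$ takes the value $\ii$ at a point where $g=\log r_1>\eps_0$. By Hurwitz's theorem, $\chi$ takes this value at a nearby point, which is a root of $A(s,0)$. \hfill$\square$

\medskip
The two theorems together determine the necessary dimension to first order.

\head{Theorem 3} For every bounded Jordan domain $D$ and every fixed $\eps$ with $0<\eps\le1/400$,
\[
(1-2\eps-40\eps^{3/2})\,n<k_D(n,\eps)\le e^{-2\eps}n+o(n).
\]
The lower bound holds for all $n$. The $o(n)$ term refers to $n\to\infty$ and is uniform in $D$. Moreover, $k_D(n,\eps)=n$ if in addition $\eps\le1/(4n)$, whereas $k_D(n,\eps)<n$ if $n\geq2$ and $\eps\ge\sqrt2/n$.

\medskip
Proof: Let $\delta=2\eps+40\eps^{3/2}$. Then $\delta\le4\eps\le1/100$, and
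\[
\frac\delta2(1-5\sqrt\delta)\ge\eps(1+20\sqrt\eps)(1-10\sqrt\eps)\ge\eps .
\]
Theorem 2(b) gives $k_D(n,\eps)>(1-\delta)n$. If $\eps\le1/(4n)$, then $\delta\le1/n$, which forces $k_D(n,\eps)=n$.

For the upper bound, let $e^{-2\eps}<\beta<1$ and choose $\alpha>1/2$ with $\alpha\log(1/\beta)<\eps$. Take $k=\lceil\beta n\rceil$. If $\E_k$ is $D$-stable, then $\gamma_k=0$, and Theorem 1(b) gives $\gamma\le\eps$ once $n$ exceeds a bound depending only on $\beta$ and $\eps$. Now let $\beta\downarrow e^{-2\eps}$. The last assertion follows from Theorem 1(a) with $k=n$ and Lemma 1. \hfill$\square$

\head{Remark 2} Under the assumptions of Theorem 1, removing one dimension from the test of \cite{WWY} has a worst-case cost of order exactly $1/n$. For $n\ge100$, the supremum of $\gamma-\gamma_{n-1}$ lies between $(1-5/\sqrt n)/(2n)$ and $\sqrt2/n$. We have identified the constant as $1/2$ only when $n-k\to\infty$ and $(n-k)/n\to0$. The proof gives no explicit value of $C_\alpha$, and it determines $k_D(n,\eps)/n$ for large $n$ only to within $O(\eps^{3/2})$.

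\end{document}
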